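# A Short Proof of the Variance Inequality for Linear Dirichlet Random Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyung, Gill and Casella (2009) compared Dirichlet process and normal random effects in the oneway model with conjugate priors. They showed that, given the subclusters, the posterior mean of the error variance is no larger under the Dirichlet model, provided that the data vector has no component along a within-subcluster contrast. Their proof goes through the eigenvalues of a rank-one perturbation of a diagonal matrix. We prove the theorem by completing one square, which also gives the cases of equality. We then find the exact condition for the inequality to hold at an arbitrary data vector. It shows that, unless all subclusters are singletons, the theorem does not extend to almost all data vectors.

## 1 Introduction

The oneway random effects model is

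$$Y_i=\mu+\psi_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors $\varepsilon_i$. In the classical version the random effects $\psi_i$ are independent and normal. If their distribution is instead drawn from a Dirichlet process, some of them may coincide, and the ties divide the sample into subclusters. Kyung, Gill and Casella (2009), hereafter KGC, asked how this changes the posterior distribution of $\sigma^2$. Their main result, Theorem 2 of that paper, concerns conjugate priors and is conditional on the subclusters. It says that the Dirichlet model gives a posterior mean no larger than the normal model whenever the data vector contains no within-subcluster contrast. Here we give a proof of a few lines.

### 1.1 Background

The Dirichlet process is due to Ferguson (1973), and the urn description of its ties to Blackwell and MacQueen (1973). Kyung, Gill and Casella (2010) record the ties in an incidence matrix, given which (1) is a normal linear model.

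KGC use this representation to reduce the variance comparison to an inequality between two quadratic forms. They split $\mathbb R^n$ into the within-subcluster contrasts and the vectors that are constant on subclusters, and on the second space they bound the eigenvalues of a product of two matrices. This takes an explicit inverse, a reduction to a diagonal matrix minus a matrix of rank one, a determinant formula, and a theorem and corollary on the roots of the resulting eigenvalue equations. We know of no other proof in the literature.

The quadratic forms and the splitting used below are those of KGC. The square that we complete is also classical. It underlies the formula $\mathbf y'\mathbf B^{-1}\mathbf y=\max_{\mathbf x}(2\mathbf x'\mathbf y-\mathbf x'\mathbf B\mathbf x)$, a standard route to the fact that inversion reverses the order of positive definite matrices. Hiriart-Urruty (n.d.) collects several proofs of that fact. The two matrices here are in general not ordered, but the square requires them to be compared at only one vector, and that vector turns out to be constant on subclusters. All of the eigenvalue analysis can then be dropped.

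### 1.2 Overview

Section 2 sets out the models and derives the posterior means. The theorem is proved in Sections 3.2 and 3.3, without appeal to any result of KGC. The remainder of Section 3 treats other data vectors and general design matrices, and is not needed for the proof. Section 4 discusses what the theorem does and does not imply.

## 2 The Random Effects Models

In this section we specify the two models and express each posterior mean through a quadratic form.

### 2.1 The Model Given the Subclusters

Let $n\ge2$, and fix a partition of the observations into $k$ subclusters of sizes $n_1,\dots,n_k\ge1$. Let $\mathbf A$ be the $n\times k$ matrix whose $j$th column is the indicator of subcluster $j$. With base measure $\mathcal N(0,c\sigma^2)$, the Dirichlet model given $\mathbf A$ is

$$
\begin{gathered}
\mathbf Y=\mu\mathbf 1+\mathbf A\boldsymbol\eta+\boldsymbol\varepsilon,\qquad \sigma^2\sim\mathcal{IG}(a,b),\\
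\mu\mid\sigma^2\sim\mathcal N(0,v\sigma^2),\qquad
\boldsymbol\eta\mid\sigma^2\sim\mathcal N_k(\mathbf 0,c\sigma^2\mathbf I),\qquad
\boldsymbol\varepsilon\mid\sigma^2\sim\mathcal N_n(\mathbf 0,\sigma^2\mathbf I).
\end{gathered}
\tag{2}
$$

Here $a,b,c,v>0$, and $\mu,\boldsymbol\eta,\boldsymbol\varepsilon$ are independent given $\sigma^2$. The normal random effects model is (2) with $\mathbf A=\mathbf I$ and the same constants.

### 2.2 The Posterior Mean of the Variance

Given $\sigma^2$, the vector $\mathbf Y$ is centered normal. Its covariance is $\sigma^2\mathbf B_D$ in the Dirichlet model and $\sigma^2\mathbf B_N$ in the normal model, where

$$\mathbf B_D=\mathbf I+c\mathbf A\mathbf A'+v\mathbf 1\mathbf 1',\qquad \mathbf B_N=(1+c)\mathbf I+v\mathbf 1\mathbf 1'.$$

Both matrices are positive definite. Put $Q_D=\mathbf y'\mathbf B_D^{-1}\mathbf y$ and $Q_N=\mathbf y'\mathbf B_N^{-1}\mathbf y$.

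In either model the likelihood is proportional to $(\sigma^2)^{-n/2}e^{-Q/(2\sigma^2)}$ and the prior density to $(\sigma^2)^{-a-1}e^{-b/\sigma^2}$. The posterior is therefore $\mathcal{IG}(a+n/2,\;b+Q/2)$, and

$$E_D(\sigma^2\mid\mathbf y,\mathbf A)=\frac{2b+Q_D}{n+2a-2},\qquad E_N(\sigma^2\mid\mathbf y)=\frac{2b+Q_N}{n+2a-2}. \tag{3}$$

## 3 Comparing the Posterior Means

By (3), the comparison is decided by the sign of $Q_N-Q_D$. We first make the hypothesis on $\mathbf y$ precise, then give an identity for this difference, and then read off the theorem.

### 3.1 Contrasts

Let $V$ be the column space of $\mathbf A$. It consists of the vectors that are constant on each subcluster, so $\mathbf 1\in V$. A *within-subcluster contrast* is a vector $\mathbf w$ that sums to zero over each subcluster, that is, $\mathbf A'\mathbf w=\mathbf 0$. These vectors form $V^\perp$.

We say that $\mathbf y$ *contains no within-subcluster contrast* if its component in $V^\perp$ is zero, or equivalently if $\mathbf y\in V$. These are exactly the vectors covered by the proof of KGC, which bounds the eigenvalues of $\mathbf B_N^{-1}\mathbf B_D$ on $V$. The abstract and discussion of that paper treat the condition as one met by almost every $\mathbf y\in\mathbb R^n$. Section 3.4 shows that the statement is false under that reading.

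### 3.2 A Matrix Identity

For any $\mathbf y$, put $\mathbf x=\mathbf B_D^{-1}\mathbf y$ and $\mathbf r=\mathbf y-\mathbf B_N\mathbf x$. Expanding the square gives

$$\mathbf r'\mathbf B_N^{-1}\mathbf r=Q_N-2\mathbf x'\mathbf y+\mathbf x'\mathbf B_N\mathbf x.$$

Since $\mathbf x'\mathbf y=\mathbf x'\mathbf B_D\mathbf x=Q_D$ and $\mathbf B_D-\mathbf B_N=c(\mathbf A\mathbf A'-\mathbf I)$, this is

$$Q_N-Q_D=\mathbf r'\mathbf B_N^{-1}\mathbf r+c\left(\|\mathbf A'\mathbf x\|^2-\|\mathbf x\|^2\right). \tag{4}$$

### 3.3 The Variance Inequality

The following is Theorem 2 of KGC, with the cases of equality added.

**Theorem 1** *In model (2), for any partition and any $\mathbf y$ containing no within-subcluster contrast (that is, $\mathbf y\in V$),*

$$E_D(\sigma^2\mid\mathbf y,\mathbf A)\le E_N(\sigma^2\mid\mathbf y).$$

*Equality holds if and only if $\mathbf B_D^{-1}\mathbf y$ vanishes on every subcluster with $n_j\ge2$.*

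**Proof:** The equation $\mathbf B_D\mathbf x=\mathbf y$ reads

$$\mathbf x=\mathbf y-c\mathbf A(\mathbf A'\mathbf x)-v(\mathbf 1'\mathbf x)\mathbf 1.$$

Each term on the right is constant on subclusters, so $\mathbf x$ has a constant value $\omega_j$ on subcluster $j$. The $j$th entry of $\mathbf A'\mathbf x$ is then $n_j\omega_j$, and (4) becomes

$$Q_N-Q_D=\mathbf r'\mathbf B_N^{-1}\mathbf r+c\sum_{j=1}^k n_j(n_j-1)\omega_j^2\;\ge\;0. \tag{5}$$

By (3), this is the inequality.

Equality in (5) forces $(n_j-1)\omega_j=0$ for all $j$. Conversely, this condition makes both terms vanish, because $\mathbf r=c(\mathbf A\mathbf A'-\mathbf I)\mathbf x$ has the value $c(n_j-1)\omega_j$ on subcluster $j$. $\square$

The vectors in $V$ that give equality thus form a subspace whose dimension is the number of singleton subclusters. It is a proper subspace of $V$ whenever $k<n$. If there are no singletons, the inequality is strict for every nonzero $\mathbf y\in V$.

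The eigenvalue bound of KGC also follows. If $\mathbf x=\mathbf A\boldsymbol\omega\ne\mathbf 0$ satisfies $\mathbf B_D\mathbf x=\lambda\mathbf B_N\mathbf x$, then $(\lambda-1)\mathbf x'\mathbf B_N\mathbf x=c\sum_j n_j(n_j-1)\omega_j^2$, so $\lambda\ge1$.

### 3.4 Other Data Vectors

Write $\Delta(\mathbf y)=Q_N-Q_D$. Any $\mathbf y$ splits as $\mathbf u+\mathbf w$ with $\mathbf u\in V$ and $\mathbf w\in V^\perp$. The vector $\mathbf u$ replaces each observation by its subcluster mean, and $\|\mathbf w\|^2$ is the within-subcluster sum of squares.

**Corollary 1** *In model (2), for every $\mathbf y\in\mathbb R^n$,*

$$\Delta(\mathbf y)=\Delta(\mathbf u)-\frac{c}{1+c}\|\mathbf w\|^2,\qquad\text{where }\Delta(\mathbf u)\ge0. \tag{6}$$

*Hence $E_D(\sigma^2\mid\mathbf y,\mathbf A)\le E_N(\sigma^2\mid\mathbf y)$ if and only if $c\|\mathbf w\|^2\le(1+c)\Delta(\mathbf u)$. If $k<n$, this fails on a nonempty open set, which has positive probability under (2).*

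**Proof:** From $\mathbf A'\mathbf w=\mathbf 0$ and $\mathbf 1'\mathbf w=0$ we get $\mathbf B_D^{-1}\mathbf w=\mathbf w$ and $\mathbf B_N^{-1}\mathbf w=\mathbf w/(1+c)$. As $\mathbf u'\mathbf w=0$, the cross terms vanish in both quadratic forms. This gives the identity in (6), and Theorem 1 gives $\Delta(\mathbf u)\ge0$.

If $k<n$, there is a nonzero $\mathbf w\in V^\perp$, and it lies in the open set $\{\Delta<0\}$. That set has positive probability because $\mathbf Y$ has a positive density on $\mathbb R^n$. $\square$

As an example, take $n=2$, a single subcluster, and $c=v=1$. Then

$$\mathbf B_D=\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad \mathbf B_N=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad \Delta(\mathbf y)=\frac{(y_1+y_2)^2}{40}-\frac{(y_1-y_2)^2}{4}.$$

At $\mathbf y=(1,2)'$ no nonempty set of observations sums to zero, yet $Q_D=7/5>11/8=Q_N$. The only other partition of two observations gives the normal model, so this reversal survives averaging over the posterior distribution of $\mathbf A$.

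Such reversals are not rare. With a single subcluster, $\Delta(\mathbf Y)/\sigma^2$ is distributed under (2) as $Z_1^2/4-Z_2^2/2$, where $Z_1,Z_2$ are independent standard normal variables. The Dirichlet posterior mean is therefore the larger one with probability $(2/\pi)\arctan\sqrt2\approx0.61$.

### 3.5 Generalization

KGC also outline an extension to a known design matrix $\mathbf X$. In (2), replace $\mu\mathbf 1$ by $\mathbf X\boldsymbol\beta$, with $\boldsymbol\beta\mid\sigma^2\sim\mathcal N(\mathbf 0,v\sigma^2\mathbf I)$. Then $\mathbf X\mathbf X'$ replaces $\mathbf 1\mathbf 1'$ in $\mathbf B_D$ and $\mathbf B_N$, while (3) and (4) are unchanged. Normal conditioning shows that the posterior mean of $\boldsymbol\beta$ in the Dirichlet model is $\hat{\boldsymbol\beta}=v\mathbf X'\mathbf B_D^{-1}\mathbf y$.

**Theorem 2** *For any design matrix $\mathbf X$, the conclusions of Theorem 1 hold whenever $\mathbf y-\mathbf X\hat{\boldsymbol\beta}\in V$. In particular, they hold when $\mathbf y$ and the columns of $\mathbf X$ lie in $V$.*

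**Proof:** The equation $\mathbf B_D\mathbf x=\mathbf y$ now reads $\mathbf x=(\mathbf y-\mathbf X\hat{\boldsymbol\beta})-c\mathbf A(\mathbf A'\mathbf x)$, so $\mathbf x\in V$. The rest of the proof of Theorem 1 applies as written. $\square$

For a general design it is not enough that $\mathbf y\in V$. With $\mathbf y=\mathbf A=(1,1)'$, $\mathbf X=(1,2)'$, $c=1$ and $v=2$, we find $Q_D=4/15>1/4=Q_N$.

## 4 Discussion

The variance inequality comes down to $n_j^2\ge n_j$. A shared random effect contributes $c\sigma^2n_j^2$ to the variance of a subcluster total, where independent effects contribute $c\sigma^2n_j$. The Dirichlet model can therefore account for variation between subclusters with a smaller $\sigma^2$. Within a subcluster it must assign all variation to the errors, which works in the opposite direction. Equation (6) gives the exact balance.

Theorem 1, like the theorem of KGC, concerns $\sigma^2$, and it does not by itself give a smaller posterior variance for $\mu$. Given $\sigma^2$, $\mathbf y$ and $\mathbf A$, the intercept is normal, with a mean free of $\sigma^2$ and with variance $\sigma^2/N_D$, where $N_D=1/v+\sum_j n_j/(1+cn_j)$ (KGC, Section 2.2). Hence

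$$\operatorname{Var}_D(\mu\mid\mathbf y,\mathbf A)=E_D(\sigma^2\mid\mathbf y,\mathbf A)/N_D.$$

When $k<n$, the divisor $N_D$ is strictly less than its normal counterpart $1/v+n/(1+c)$. The two means in (3) agree at $\mathbf y=\mathbf 0$, so for all $\mathbf y$ near $\mathbf 0$, including those in $V$, the Dirichlet model gives $\mu$ the larger posterior variance. An explanation of the shorter credible intervals reported in applications must therefore draw on further features of the data or of the fitted models.

## References

Blackwell, D. and MacQueen, J. B. (1973). "Ferguson Distributions Via Pólya Urn Schemes." *Annals of Statistics* **1**, 353-355.

Ferguson, T. S. (1973). "A Bayesian Analysis of Some Nonparametric Problems." *Annals of Statistics* **1**, 209-230.

Hiriart-Urruty, J.-B. (n.d.). "La décroissance de $A\succ0\mapsto A^{-1}$ par plusieurs faces." Note, Université Paul Sabatier, Toulouse. Available at https://www.math.univ-toulouse.fr/~jbhu/Def-positif-inversion.pdf

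Kyung, M., Gill, J. and Casella, G. (2009). "Characterizing the Variance Improvement in Linear Dirichlet Random Effects Models." *Statistics and Probability Letters* **79**, 2343-2350. Section and theorem numbers refer to the manuscript of August 11, 2009.

Kyung, M., Gill, J. and Casella, G. (2010). "Estimation in Dirichlet Random Effects Models." *Annals of Statistics* **38**, 979-1009.
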